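# Least favorable distributions beyond monotonicity: a classification, and exact tests for a log-concave density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests for a monotone density can be calibrated exactly at the uniform distribution when the probability integral transform can only increase the test statistic. We determine the hypotheses to which this argument applies. For location-scale invariant, upper semicontinuous statistics, and densities $f$ that are positive and locally Lipschitz on an interval, there are exactly four maximal ones: $f$ is non-increasing, $f$ is non-decreasing, $f^{-1/2}$ is convex, or $f^{-1/2}$ is concave. The third contains all log-concave densities, but the argument cannot give a consistent invariant test of log-concavity itself. Conditioning on local sums removes this obstruction. For densities on $[0,1]^d$ we obtain a randomized sample splitting test of log-concavity that has size exactly $\alpha$ for every $n\ge2$, attained at the uniform distribution. It is consistent against every density that is not log-concave. It also detects a positive eigenvalue of the Hessian of $\log f$ at the minimax rate, simultaneously for all Hölder exponents $2<\beta\le3$.

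## 1 Introduction

A qualitative assumption on a probability density is an infinite dimensional null hypothesis. To test it at a prescribed level, one has to maximize a rejection probability over this hypothesis. The most satisfactory solution is a single least favorable distribution, from which exact critical values can be computed for every sample size.

For non-increasing densities such a solution exists. Kulikov and Lopuhaä (2004) consider the supremum distance and a weighted $L_k$-distance between the empirical distribution function and its concave majorant. They show that for concave $F$ both statistics satisfy
$$T(X_1,\dots,X_n)\le T(F(X_1),\dots,F(X_n)),\tag{1.1}$$
so that the uniform distribution is least favorable. Durot (2003) has a similar result in regression, and Beare (2021) proves an asymptotic version for unweighted $L_k$-distances. The multiscale method of Dümbgen and Walther (2008) rests on an inequality of the same type. So do tests based on the convex transform order of van Zwet (1964), where another reference distribution replaces the uniform; see Lando, Arab and Oliveira (2021). All of these concern a monotone function, such as a density or a failure rate.

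Less is available for log-concavity. The tests of Walther (2002), Cule, Samworth and Stewart (2010) and Chen and Samworth (2013) are calibrated by resampling. Dunn, Gangrade, Wasserman and Ramdas (2025) obtain finite sample validity in every dimension by universal inference, and a related test appears in the preprint arXiv:2612.37368. These methods bound the size from above, without a least favorable log-concave distribution.

In this paper we first ask how far (1.1) extends. Under mild regularity conditions the answer, given in Section 2, is that it applies to monotonicity, to convexity or concavity of $f^{-1/2}$, and only to subfamilies of these. Densities with $f^{-1/2}$ convex are called $(-1/2)$-concave. They were used for estimation by Koenker and Mizera (2010), and they include all log-concave densities and the Student densities with at least one degree of freedom. For this class we obtain exact and consistent tests based on $L_k$-distances. For log-concavity itself, no location-scale invariant test calibrated through (1.1) is consistent, and changing the reference distribution does not help.

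In Section 3 we show that the uniform distribution is nevertheless least favorable for log-concavity in a conditional sense, in every dimension. We construct local $p$-values that are independent and uniform under the uniform distribution, and jointly stochastically larger under every log-concave density. They yield tests of exact size that are consistent and have optimal separation rates.

Several ingredients are classical. The chain rule for the Schwarzian derivative and its connection with cross-ratios are standard in one-dimensional dynamics; see Singer (1978) and de Melo and van Strien (1993). The classification uses an invariance argument of Bony (1969), and is analogous to Lie's classification of the finite dimensional transformation groups of the line. The covariance inequality in Lemma 4.3 is essentially the one behind the unbiasedness theorem of Cohen and Sackrowitz (1987), and we claim no novelty for it. The minimax formulation and the method for the lower bound follow Dümbgen and Spokoiny (2001). Section 4 contains the proofs.

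## 2 Hypotheses with a pathwise least favorable distribution

Let $\mathcal X_n=\{x\in\mathbb R^n:x_1<\dots<x_n\}$, and let functions of a real variable act on vectors coordinatewise. A statistic is a measurable function $T:\mathcal X_n\to\mathbb R$ of the ordered sample. It is *invariant* if $T(ax+b)=T(x)$ for all $a>0$ and $b\in\mathbb R$.

A *transformation* is a strictly increasing function $\phi$ on an open interval $J_\phi$. It is *regular* if it has a positive, locally Lipschitz derivative. We say that $\phi$ *raises* $T$ if
$$T(x)\le T(\phi(x))\quad\text{for all }x\in\mathcal X_n\cap J_\phi^n .$$
A continuous distribution function $F$ that is strictly increasing on $J_F=\{0<F<1\}$ is viewed as a transformation on $J_F$. Such a distribution function $G$ is *pathwise least favorable* for $T$ over a family $\mathcal F$ if $G^{-1}\circ F$ raises $T$ for every $F\in\mathcal F$. In that case $P_F(T>c)\le P_G(T>c)$ for all $c$. For uniform $G$ this is (1.1).

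Let $\mathcal S$ and $\mathcal S^*$ be the classes of regular transformations for which $(\phi')^{-1/2}$ is convex and concave, respectively.

**Theorem 2.1** *Let $n\ge4$ and let $\Phi$ be a family of regular transformations. There exists a non-constant, invariant, upper semicontinuous statistic that is raised by every $\phi\in\Phi$ if and only if $\Phi$ is contained in one of the following four classes: the concave transformations, the convex transformations, $\mathcal S$, or $\mathcal S^*$.*

The theorem applies to any reference distribution, by taking $\Phi=\{G^{-1}\circ F:F\in\mathcal F\}$. The first two classes give van Zwet's order and its reverse.

As an example, consider densities on $(0,1)$ proportional to $e^x$, $e^{-x}$ and $(1+x)^{-r}$, where $0<r<2$. None of the four classes contains all three distribution functions. Hence, among invariant upper semicontinuous statistics, only constants satisfy (1.1) for all unimodal densities. The same holds for all convex densities, and for all densities with $f^s$ convex when $s<-1/2$ (take $r=-1/s$).

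**Remark 2.1** A statistic that uses a known support $[0,1]$ can be written as an invariant function of the $n+2$ points $0,x_1,\dots,x_n,1$. Suppose that $\mathcal F$ is closed under truncation to a subinterval followed by rescaling. Then (1.1) implies that every $F\in\mathcal F$ raises this function. The restriction to four classes therefore also holds in the setting of Kulikov and Lopuhaä (2004).

We now construct tests for the class $\mathcal S$. Let $F_n$ be the empirical distribution function, and for $1\le k\le\infty$ define
$$T_{n,k}=\sqrt n\,\inf_{\phi}\|\phi-F_n\|_{L_k(F_n)},\tag{2.1}$$
where the infimum is over all $\phi\in\mathcal S$ whose domain contains the observations. Statistics that are simpler to compute can be built from the cross-ratios
$$\rho(x_1,x_2,x_3,x_4)=\frac{(x_3-x_2)(x_4-x_1)}{(x_2-x_1)(x_4-x_3)}$$
of any four order statistics.

**Theorem 2.2** *Let $1\le k\le\infty$.*

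1. *Let $T$ be $T_{n,k}$, or a non-decreasing function of the cross-ratios of the order statistics. Then (1.1) holds for every $F\in\mathcal S$. Hence, for all $n$ and $c$, the maximum of $P_F(T>c)$ over the $(-1/2)$-concave densities, and also over the log-concave densities, is attained at the uniform.*
2. *Let $0<\alpha<1$. The test that rejects when $T_{n,k}$ exceeds its $(1-\alpha)$-quantile under uniformity has power tending to one at every absolutely continuous $F\notin\mathcal S$.*

These tests are valid for log-concavity, but do not detect Student alternatives. Some loss of this kind is unavoidable.

**Theorem 2.3** *For every reference distribution $G$ there is a distribution $H$ that is not log-concave and has the following property. For every $n$ and every invariant $T$, if $G$ is pathwise least favorable for $T$ over the log-concave densities, then $P_H(T>c)\le P_G(T>c)$ for all $c$.*

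*If $G$ is uniform, this inequality holds for every $H$ such that $(H')^{-1/2}$ has a positive continuous second derivative on $J_H$. This includes the Student distributions with at least one degree of freedom.*

## 3 Testing log-concavity of the underlying density

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. A *box* is a set $B=b+A(0,1)^d$, with $A$ invertible. The *height* $t_B(x)$ of a point $x\in B$ is the first coordinate of $A^{-1}(x-b)$. We attach to each box a continuous convex function $\psi_B$ on $[0,1]$, and define
$$N_B=\#\{i:X_i\in B\},\qquad V_B=\sum_{X_i\in B}t_B(X_i),\qquad W_B=\sum_{X_i\in B}\psi_B(t_B(X_i)).$$
Let $\nu^m_s$ be the uniform distribution on $\{t\in[0,1]^m:\sum t_i=s\}$. If $\log f$ is affine on $B$, this is the distribution of the heights given $N_B=m$ and $V_B=s$. The corresponding $p$-value is
$$\pi_B=\nu^{N_B}_{V_B}\Big\{\sum\psi_B(t_i)>W_B\Big\}+\xi_B\,\nu^{N_B}_{V_B}\Big\{\sum\psi_B(t_i)=W_B\Big\}.\tag{3.1}$$
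Here the $\xi_B$ are independent uniform variables that break ties, and $\pi_B=\xi_B$ if $N_B\le1$.

A family of distinct boxes is *nested* if, for any two members that intersect, one of them, say $B'$, is contained in the other, $B$, and $\psi_B\circ t_B$ is affine on $B'$.

**Theorem 3.1** *Let $\mathcal B$ be a finite nested family, and let $U_B$, $B\in\mathcal B$, be independent and uniform on $[0,1]$.*

1. *If $f$ is log-concave on each $B\in\mathcal B$, then for every bounded measurable $\Psi$ that is non-increasing in each argument,*
$$E\Psi\big((\pi_B)_{B\in\mathcal B}\big)\le E\Psi\big((U_B)_{B\in\mathcal B}\big).$$
2. *If $\log f$ is affine on each $B\in\mathcal B$, then the $\pi_B$ are independent and uniform.*

Thus any monotone rule for combining independent $p$-values gives a valid test, without a correction for dependence between the boxes. A single box already gives an optimality property in finite samples. From now on $0<\alpha<1$ is fixed.

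**Corollary 3.1** *Let $d=1$, $B=(0,1)$, $t_B(x)=x$, and suppose that $\psi_B$ is not affine. Consider alternatives on $[0,1]$ proportional to $\exp(\theta x+\kappa\psi_B(x))$, with $\theta\in\mathbb R$ and $\kappa>0$. Against these alternatives, the test $\{\pi_B\le\alpha\}$ is a uniformly most powerful unbiased level $\alpha$ test of the hypothesis that $f$ is log-concave.*

For general alternatives on $[0,1]^d$ we take $\psi_B(t)=(t-c_B)_+$, with $0<c_B<1$, and consider two tests.

The *dyadic test* is defined for $d=1$. It uses the nested family of open dyadic intervals of lengths $2^{-j}\ge1/n$, with $c_B=1/2$. Give an interval of length $2^{-j}$ a weight $\omega_B$ proportional to $2^{-j}(j+1)^{-2}$, with $\sum\omega_B=1$. The test rejects if
$$\pi_B\le1-(1-\alpha)^{\omega_B}\quad\text{for some }B.\tag{3.2}$$

The *split test* is defined for every $d$. Let $q_\mu$ be the log-affine density on $[0,1]$ with mean $\mu$, let $\gamma_B(\mu)=\int\psi_Bq_\mu$, and put
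$$Z_B=\sqrt{N_B}\,\big\{W_B/N_B-\gamma_B(V_B/N_B)\big\},$$
with $Z_B=0$ if $N_B=0$. Let $\mathcal D_n$ consist of all boxes in $[0,1]^d$ for which $c_B$ and the entries of $b$ and $A$ are multiples of $1/(2n)$. Use the first $\lfloor n/2\rfloor$ observations to choose a box $\hat B\in\mathcal D_n$ that maximizes $Z_B$. The test rejects if $\pi_{\hat B}\le\alpha$, where $\pi_{\hat B}$ is computed from the remaining observations.

**Theorem 3.2** *Consider densities on $[0,1]^d$, with $d=1$ for the dyadic test.*

1. *For every $n\ge2$, both tests reject with probability at most $\alpha$ under every log-concave density. Equality holds if $\log f$ is affine on $[0,1]^d$, in particular for the uniform density.*
2. *The power of the split test tends to one at every density that has no log-concave version.*

To describe separation rates, let $2<\beta\le3$ and $R>0$. Let $\mathcal A_n(C)$ be the set of densities $f=e^u$ on $[0,1]^d$ that satisfy
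$$|\nabla u|\le R,\qquad\|\nabla^2u\|\le R,\qquad\|\nabla^2u(x)-\nabla^2u(y)\|\le R|x-y|^{\beta-2},$$
and for which $\nabla^2u$ has, at some point, an eigenvalue of at least
$$C\left(\frac{\log n}{n}\right)^{(\beta-2)/(2\beta+d)} .$$

**Theorem 3.3** *There are constants $C_1,C_2>0$, depending only on $\beta$, $R$ and $d$, such that the following holds.*

1. *The power of the split test, and for $d=1$ that of the dyadic test, tends to one uniformly over $\mathcal A_n(C_1)$.*
2. *For every sequence of level $\alpha$ tests of log-concavity, the infimum of the power over $\mathcal A_n(C_2)$ is at most $\alpha+o(1)$.*

Neither test depends on $\beta$ or $R$.

**Remark 3.1** Theorem 3.1 can be applied to the subfamily of dyadic intervals on which $f$ is log-concave. It follows that, with probability at least $1-\alpha$, log-concavity fails on every interval that satisfies the inequality in (3.2).

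## 4 Proofs

For a transformation with three continuous derivatives and $\phi'>0$, write $h=(\phi')^{-1/2}$ and
$$L\phi=(\log\phi')',\qquad S\phi=(\log\phi')''-\tfrac12(L\phi)^2=-2h''/h .$$
The function $S\phi$ is the Schwarzian derivative. Direct differentiation gives
$$L(\psi\circ\phi)=(L\psi\circ\phi)\,\phi'+L\phi,\qquad S(\psi\circ\phi)=(S\psi\circ\phi)(\phi')^2+S\phi.\tag{4.1}$$
The first lemma is classical, and we include its short proof.

**Lemma 4.1** *The classes $\mathcal S$ and $\mathcal S^*$ are closed under composition. For $x_1<\dots<x_4$ in $J_\phi$ we have $\rho(\phi(x))\ge\rho(x)$ if $\phi\in\mathcal S$, and the reverse inequality if $\phi\in\mathcal S^*$.*

**Proof:** For smooth transformations, closure follows from (4.1). In general, mollify $(\phi')^{-1/2}$ and $(\psi')^{-1/2}$. This gives smooth members of the same class that converge, together with their first derivatives, uniformly on compact subintervals. Convexity and concavity are preserved in the limit.

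Let $\phi\in\mathcal S$, and let $m$ be the fractional linear map for which $\chi=m\circ\phi$ fixes $x_1,x_2,x_4$. On $[\phi(x_1),\phi(x_4)]$ the map $m$ is increasing and has no pole, and $(m')^{-1/2}$ is affine. Hence $\chi\in\mathcal S$. If $\chi(x_3)<x_3$, the mean value theorem gives three consecutive points at which $(\chi')^{-1/2}$ is equal to, larger than, and smaller than one. This contradicts convexity, so $\chi(x_3)\ge x_3$. Since $\rho$ is invariant under $m$ and increasing in $x_3$, the inequality follows. For $\mathcal S^*$ all inequalities are reversed. ■

**Proof of Theorem 2.1:** For sufficiency, use $\pm(x_2-x_1)/(x_3-x_2)$ for the first two classes and $\pm\rho(x_1,\dots,x_4)$ for the other two.

For necessity, choose $c$ such that $K=\{T\ge c\}$ is neither empty nor all of $\mathcal X_n$. The set $K$ is closed in $\mathcal X_n$. It is mapped into itself by increasing affine maps and by every $\phi\in\Phi$, where defined. Call $(x,p)$ a *normal pair* if $x\in K$, $p\in\mathbb R^n\setminus\{0\}$, and for some $C$,
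$$\langle p,y-x\rangle\le C|y-x|^2\quad\text{for all }y\in K\text{ near }x.\tag{4.2}$$
If $z\notin K$ is sufficiently close to a given point of $K$, then it has a nearest point $x$ in $K$, and $(x,z-x)$ is a normal pair with $C=1/2$. Since $\mathcal X_n$ is connected, normal pairs exist. Write $M_j(x,p)=\sum_ip_ix_i^j$. Inserting $y=x\pm\epsilon$ and $y=(1\pm\epsilon)x$ in (4.2) shows that $M_0=M_1=0$ for every normal pair.

Fix a normal pair and $\phi\in\Phi$, and write $f=\phi'$. At a point $t$ where $f$ is differentiable, for small $\epsilon>0$,
$$w:=\frac{\phi(t+\epsilon x)-\phi(t)}{\epsilon f(t)}=x+ax^2+r\in K,\qquad a=\frac{\epsilon f'(t)}{2f(t)}.\tag{4.3}$$
Here $r=o(\epsilon)$ for each such $t$, and $|a|+|r|=O(\epsilon)$ uniformly for $t$ in compact subsets of $J_\phi$. By (4.2), $M_2f'(t)\le0$ for almost every $t$. Therefore, if some normal pair has $M_2\ne0$, either all members of $\Phi$ are concave or all are convex.

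Suppose from now on that $M_2=0$ for every normal pair.

*Step 1: $K$ is invariant under fractional linear maps.* Let $m_\tau(u)=u/(1-\tau u)$ and $x\in K$. On the interval of $\tau$ for which $\max_i\tau x_i<1$, the curve $z(\tau)=m_\tau(x)$ lies in $\mathcal X_n$ and solves $z'=z^2$. The set of $\tau$ with $z(\tau)\in K$ contains zero and is closed in this interval. We show that it is also open.

Near one of its points, the function $\delta(\tau)=\operatorname{dist}(z(\tau),K)^2$ is Lipschitz, and $z=z(\tau)$ has a nearest point $y\in K$. Wherever $\delta$ is differentiable,
$$\delta'(\tau)=2\langle z-y,z^2\rangle=2\langle z-y,z^2-y^2\rangle,$$
because either $z=y$ or $(y,z-y)$ is a normal pair. Hence $|\delta'|\le C\delta$, and Gronwall's inequality gives $\delta=0$ locally. It follows that $m_\tau(x)\in K$ on the whole interval.

*Step 2: some normal pair has $M_3\ne0$.* Let $(x,p)$ be any normal pair and let $\tau$ be small. By Step 1, $m_{-\tau}$ maps the points of $K$ near $m_\tau(x)$ into $K$. A Taylor expansion in (4.2) shows that $(m_\tau(x),\tilde p)$ is a normal pair, where $\tilde p_i=p_i(1-\tau x_i)^2$. Moreover,
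$$M_3(m_\tau(x),\tilde p)=\sum_i\frac{p_ix_i^3}{1-\tau x_i}=\sum_{j\ge0}\tau^jM_{j+3}(x,p).$$
If this vanished for all small $\tau$, then all $M_j(x,p)$ would be zero. Since the $x_i$ are distinct, this would force $p=0$.

*Step 3: the sign of $M_3$ determines the class.* Fix a normal pair with $M_3\ne0$, and take any $\phi\in\Phi$. With $w$ as in (4.3), Step 1 gives $y=m_{-a}(w)\in K$, and
$$y=w-aw^2+a^2w^3+O(\epsilon^3)=w-ax^2-a^2x^3+O(\epsilon|r|+\epsilon^3).$$
In particular $|y-x|\le|r|+O(\epsilon^2)$. Now (4.2), together with $M_0=M_1=M_2=0$, yields
$$\frac1{\epsilon^3}\sum_ip_i\,\phi(t+\epsilon x_i)\le M_3\frac{f'(t)^2}{4f(t)}+O\Big(\frac{|r|}{\epsilon}+\epsilon\Big).$$
Integrate against a smooth $\chi\ge0$ with compact support in $J_\phi$, and let $\epsilon\downarrow0$. The remainder vanishes by dominated convergence. The left side equals $\epsilon^{-3}\int\phi(t)\sum_ip_i\chi(t-\epsilon x_i)\,dt$, which tends to $-\frac16M_3\int\phi\chi'''=-\frac16M_3\int f'\chi'$. Therefore
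$$M_3\int\Big(f'\chi'+\frac{3(f')^2}{2f}\chi\Big)\ge0.$$
By mollification this extends to Lipschitz $\chi\ge0$ with compact support. Take $\chi=f^{-3/2}\eta$, with $\eta\ge0$ smooth and compactly supported. With $h=f^{-1/2}$ the inequality becomes $-M_3\int h'\eta'\ge0$, so that $M_3h$ is convex. The normal pair does not depend on $\phi$. Hence $\Phi\subset\mathcal S$ if $M_3>0$, and $\Phi\subset\mathcal S^*$ if $M_3<0$. ■

The next lemma is used in both consistency proofs. Let $\mathcal E$ be either the family of functions $\exp(\theta_0+\theta_1t)$, or the family of functions $(\theta_0+\theta_1t)^{-2}$ on intervals where $\theta_0+\theta_1t>0$.

**Lemma 4.2** *Let $g\ge0$ be integrable on an open interval, with set of Lebesgue points $E$. For $a<b$ in $E\cap\{g>0\}$, let $\ell_{ab}\in\mathcal E$ interpolate $g$ at $a$ and $b$. Suppose that $\int_a^bg\ge\int_a^b\ell_{ab}$ for all such $a,b$. Then $g\ge\ell_{ab}$ on $E\cap[a,b]$. Consequently $g$ has a log-concave version for the first family, and a $(-1/2)$-concave version for the second.*

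**Proof:** Suppose that $g(c)<\kappa\ell_{ab}(c)$ for some $c\in E\cap(a,b)$ and $0<\kappa<1$. Put $Q(t)=\int_a^t(g-\kappa\ell_{ab})$. Then $Q'(a)>0$, $Q'(c)<0$ and $Q'(b)>0$. The maximum of $Q$ on $[a,c]$ therefore exceeds both $Q(a)$ and $Q(c)$. Since $Q$ is absolutely continuous and has to rise to this maximum, there is $a'\in E\cap(a,c)$ with $Q'(a')>0$ and $Q(a')>Q(c)$. In the same way there is $b'\in E\cap(c,b)$ with $Q'(b')>0$ and $Q(b')<Q(c)$.

At both points $g>\kappa\ell_{ab}$. Since $\kappa\ell_{ab}\in\mathcal E$, it follows that $\ell_{a'b'}>\kappa\ell_{ab}$ on $[a',b']$. The assumption then gives $Q(b')>Q(a')$, a contradiction.

Thus $\log g$, or $-g^{-1/2}$, is finite and concave on a subset of full measure of the interval spanned by $E\cap\{g>0\}$. It extends to a concave function on the interior of that interval. In the second case the extension has no zero there, because $g$ is integrable. ■

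**Proof of Theorem 2.2:** The statement about cross-ratios follows from Lemma 4.1. Let $U_i=F(X_i)$. If $\phi$ is admissible in (2.1) for the $U_i$, then by Lemma 4.1 $\phi\circ F$ is admissible for the $X_i$, and it gives the same distance. This proves part 1. Note that $f^{-1/2}=\exp(-\frac12\log f)$ is convex if $f$ is log-concave.

For part 2, the choice $\phi(t)=t$ shows that under uniformity $T_{n,k}$ is at most the Kolmogorov statistic. The critical values are therefore bounded, and it suffices to prove that $\liminf n^{-1/2}T_{n,k}>0$ whenever $\sup|F_n-F|\to0$.

Otherwise there are $\phi_n\in\mathcal S$ with $\int|\phi_n-F_n|\,dF_n\to0$ along a subsequence. Fix $x$ with $0<F(x)<1$, and a small $\epsilon>0$. If $\phi_n(x)\ge F(x)+2\epsilon$, then $\phi_n-F_n\ge\epsilon-o(1)$ at all $X_i>x$ with $F(X_i)\le F(x)+\epsilon$. These observations have empirical mass $\epsilon+o(1)$, so this can happen only finitely often along the subsequence. The symmetric argument then gives $\phi_n(x)\to F(x)$.

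Write $F[a,b]=(F(b)-F(a))/(b-a)$. Passing to the limit in Lemma 4.1 gives, for $x_1<\dots<x_4$ in $\{0<F<1\}$,
$$F[x_2,x_3]\,F[x_1,x_4]\ge F[x_1,x_2]\,F[x_3,x_4].$$
Let $x_1=a$ and $x_4=b$ be Lebesgue points at which $f=F'$ is positive, and let $x_2\downarrow a$ and $x_3\uparrow b$. Then $\int_a^bf\ge(b-a)\sqrt{f(a)f(b)}$. The right side is $\int_a^b\ell_{ab}$ for the second family in Lemma 4.2. Hence $F\in\mathcal S$, contrary to the assumption. ■

**Proof of Theorem 2.3:** Compositions and restrictions of transformations that raise $T$ also raise $T$. In each case we show that $G^{-1}\circ H$ raises $T$. If $G$ is not log-concave, take $H=G$.

Suppose that $G$ has a log-concave density $g$ and is not uniform. Then $g\circ G^{-1}$ is positive and concave, since its derivative is $(\log g)'\circ G^{-1}$. If it were also log-convex, it would be log-affine and concave, hence constant. Therefore $(G^{-1})'=1/(g\circ G^{-1})$ fails to be log-concave on some interval $(u_1,u_2)$ with $0<u_1<u_2<1$. Let $H$ be the distribution function on this interval that is an affine function of $G^{-1}$. Since the uniform density is log-concave, $G^{-1}$ raises $T$. Then so do $H$ and $G^{-1}\circ H$.

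Finally, let $G$ be uniform, and let $h=(H')^{-1/2}$ have a positive continuous second derivative. Fix a compact interval $I\subset J_H$. For $0\le\tau\le1$ put $h_\tau=1-\tau+\tau h$, and let $\phi_\tau$ be a primitive of $h_\tau^{-2}$ on $I$. The function $L\phi_\tau=-2\tau h'/h_\tau$ is Lipschitz in $\tau$, and
$$\partial_\tau S\phi_\tau=-2h''/h_\tau^2\le-c<0,$$
both uniformly on $I$. For $\psi=\phi_{\tau+\delta}\circ\phi_\tau^{-1}$, it follows from (4.1) that
$$\big((\log\psi')''\circ\phi_\tau\big)(\phi_\tau')^2=S\phi_{\tau+\delta}-S\phi_\tau+\tfrac12(L\phi_{\tau+\delta}-L\phi_\tau)^2\le-c\delta+C\delta^2 .$$
For small $\delta$, therefore, $\psi$ is an affine function of a distribution function with a log-concave density, and it raises $T$. Since $\phi_0$ is affine and $\phi_1-H$ is constant, $H$ is a finite composition of such maps and affine maps on the interior of $I$. As $I$ is arbitrary, $H$ raises $T$.

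For a Student density, $h$ is proportional, after rescaling, to $(1+u^2)^q$ with $q\ge1/2$. Its second derivative $2q(1+u^2)^{q-2}(1+(2q-1)u^2)$ is positive. ■

For the results of Section 3 we need the following known facts. Let $\nu^m_{a,s}$ be the uniform distribution on the slice $\{x\in[a,1]^m:\sum x_i=s\}$, where $ma<s<m$.

- (F1) For independent log-concave random variables, the conditional expectation of a coordinatewise non-decreasing function, given their sum, is non-decreasing in the sum (Efron (1965)). In particular, $\nu^m_{a,s}$ is stochastically increasing in $s$.
- (F2) Marginals of log-concave functions are log-concave. If $0<\lambda<1$ and non-negative measurable functions satisfy $h(\lambda x+(1-\lambda)y)\ge f_1(x)^\lambda f_2(y)^{1-\lambda}$ for all $x,y$, then $\int h\ge(\int f_1)^\lambda(\int f_2)^{1-\lambda}$ (Prékopa (1973)).
- (F3) An absolutely continuous probability measure that satisfies $P(\lambda K_1+(1-\lambda)K_2)\ge P(K_1)^\lambda P(K_2)^{1-\lambda}$ for all compact $K_1,K_2$ and $0<\lambda<1$ has a log-concave density (Borell (1975)).
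- (F4) A real random variable $V$ with a log-concave density satisfies $P(V\ge EV)\ge1/e$ (Lovász and Vempala (2007)).

Let $\sigma_k(x)$ be the sum of the $k$ largest coordinates of $x$. A function on a slice in $\mathbb R^m$ is *Schur-convex* if it is a non-decreasing function of $(\sigma_1,\dots,\sigma_{m-1})$. By monotonicity, such a function is Lebesgue measurable on the slice. Standard examples are $\sum\psi(x_i)$ with $\psi$ convex, and $-w$ with $w$ symmetric and log-concave.

**Lemma 4.3** *Any two bounded Schur-convex functions have non-negative covariance under $\nu^m_{a,s}$.*

**Proof:** We use induction on $m$, the case $m=1$ being trivial. For a bounded Schur-convex $Q$ on the slice, and $z\in\mathbb R^{m-1}$, define
$$\tilde Q(z)=\sup\{Q(x):\sigma_k(x)\le\sigma_k(z)\text{ for }k=1,\dots,m-1\},$$
where the supremum of the empty set is $\inf Q$. The function $\tilde Q$ is coordinatewise non-decreasing, and Schur-convex on every slice in $\mathbb R^{m-1}$. If $z$ is obtained from $x$ by deleting its smallest coordinate, then $\tilde Q(z)=Q(x)$.

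Let $Y$ be the smallest coordinate. Given $Y=y$, the other coordinates have distribution $\nu^{m-1}_{y,s-y}$. For $y<y'$ in the interior of the support of $Y$,
$$\int\tilde Q\,d\nu^{m-1}_{y',s-y'}\le\int\tilde Q\,d\nu^{m-1}_{y,s-y'}\le\int\tilde Q\,d\nu^{m-1}_{y,s-y}.$$
The first inequality follows from the induction hypothesis. Indeed, the first measure is the second one conditioned on $\{\min z_i\ge y'\}$, and minus the indicator of this event is Schur-convex. The second inequality is (F1). Thus $E(Q\mid Y)$ is non-increasing in $Y$.

For two functions $Q_1,Q_2$, the conditional expectations given $Y$ therefore have non-negative covariance. Their conditional covariance given $Y$ is non-negative by the induction hypothesis. Adding the two contributions proves the lemma. ■

**Proof of Theorem 3.1:** Number the boxes $B_1,\dots,B_M$ in order of decreasing volume, and write $\pi_j=\pi_{B_j}$. Fix $j$ and let $I=\{i:X_i\in B_j\}$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $I$, the observations outside $B_j$, the vector $\sum_{i\in I}X_i$, and $\xi_{B_1},\dots,\xi_{B_{j-1}}$. An earlier box $B$ is either disjoint from $B_j$, or contains $B_j$ with both $t_B$ and $\psi_B\circ t_B$ affine on it. Hence $\pi_1,\dots,\pi_{j-1}$ are $\mathcal G_j$-measurable. We claim that
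$$P(\pi_j\le u\mid\mathcal G_j)\le u,\qquad0\le u\le1.\tag{4.4}$$

If $m=|I|\le1$, then (4.4) holds with equality. Otherwise write the observations in $B_j$ in box coordinates $(t_i,y_i)\in(0,1)\times(0,1)^{d-1}$. Let $\tilde f$ be the restriction of $f$ to the box in these coordinates, extended by zero. Given $\mathcal G_j$, the sums $s=\sum t_i$ and $v=\sum y_i$ are fixed. The vector of heights then has a density with respect to $\nu^m_s$ that is proportional to
$$w(t)=\int_{\sum y_i=v}\ \prod_{i=1}^m\tilde f(t_i,y_i)\,dy,$$
with no integration if $d=1$. This function is bounded and symmetric, and it is log-concave by (F2). So $-w$ is Schur-convex.

Let $Q(t)$ be the probability, over $\xi_{B_j}$, that $\pi_j\le u$ when the heights are $t$. By (3.1), $Q$ is a non-decreasing function of $\sum\psi_{B_j}(t_i)$, and $\int Q\,d\nu^m_s=u$. Lemma 4.3 gives $\int Qw\,d\nu^m_s\le u\int w\,d\nu^m_s$, which is (4.4). If $\log f$ is affine on $B_j$, then $w$ is constant almost everywhere and equality holds. This proves part 2.

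For part 1, put $\Psi_j(p_1,\dots,p_j)=E\Psi(p_1,\dots,p_j,U_{B_{j+1}},\dots,U_{B_M})$. Conditioning on $\mathcal G_j$ and using (4.4) gives $E\Psi_j(\pi_1,\dots,\pi_j)\le E\Psi_{j-1}(\pi_1,\dots,\pi_{j-1})$. Apply this for $j=M,\dots,1$. ■

**Proof of Corollary 3.1:** With $\kappa$ ranging over $\mathbb R$, the densities form a two-parameter exponential family. The test $\{\pi_B\le\alpha\}$ is the conditional test of $\kappa\le0$ against $\kappa>0$, given the sufficient statistic for $\theta$. It is uniformly most powerful unbiased in this family (Lehmann and Romano (2005), Theorem 4.4.1). The members with $\kappa\le0$ are log-concave, so every competing test is also an unbiased level $\alpha$ test in the parametric problem. By Theorem 3.1, the conditional test has level $\alpha$ over all log-concave densities. ■

We turn to the power. Let $P$ be the distribution of $X_1$. If $P(B)>0$, let $g_B$ be the density of $t_B(X_1)$ given $X_1\in B$, let $\mu_B$ be its mean, and define
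$$D_B=\int_0^1\psi_B\,(g_B-q_{\mu_B}),\qquad\Delta_B=\sqrt{P(B)}\,D_B .$$
If $P(B)=0$, put $D_B=\Delta_B=0$.

**Lemma 4.4** *There is a constant $K$, depending only on $d$, with the following property. Let $\epsilon_n=K\sqrt{(\log n)/n}$. The power of either test tends to one, uniformly over all densities for which its family of boxes contains a $B$ with $\Delta_B\ge4\epsilon_n$.*

**Proof:** We first show that
$$\pi_B\le\exp\big(1-2(Z_B)_+^2\big).\tag{4.5}$$
This is trivial if $N_B=0$. Suppose that $N_B=m\ge1$, $V_B=s$ and $W_B=w$. Let $t_1,\dots,t_m$ be independent with density $q_{s/m}$, and put $V=\sum t_i$ and $W=\sum\psi_B(t_i)$. The variable $V$ has a log-concave density and mean $s$. Since $\psi_B$ is non-decreasing, (F1) and (F4) give
$$P(W\ge w)\ge P(W\ge w\mid V=s)\,P(V\ge s)\ge\pi_B/e.$$
Hoeffding's inequality for the left side now yields (4.5).

The densities $q_\mu$ are stochastically increasing in $\mu$, and both $\psi_B(t)$ and $t-\psi_B(t)$ are non-decreasing. Hence $\gamma_B$ is 1-Lipschitz. Consider a sample of size $n'$. Hoeffding's inequality, applied to $W_B$ and $V_B$ given $N_B$, shows that
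$$P\big(|Z_B-\sqrt{N_B}D_B|>2y\big)\le4e^{-2y^2}.$$
The binomial inequality of Okamoto (1958) states that $P(|\sqrt{N_B}-\sqrt{n'P(B)}|>y)\le2e^{-y^2}$. Since $|D_B|\le1$,
$$P\big(|Z_B-\sqrt{n'}\Delta_B|>3y\big)\le6e^{-y^2}.$$

Each test uses at most $(4n+1)^{d^2+d+1}$ boxes. Take $y^2=(d^2+d+2)\log n$, and $K\ge2$ sufficiently large. With probability tending to one, uniformly in $f$, we then have $|Z_B/\sqrt{n'}-\Delta_B|\le\epsilon_n$ for all these boxes, for the whole sample and for both halves.

On this event the box selected by the split test has $\Delta_{\hat B}\ge2\epsilon_n$. Its score in the second half is at least $\epsilon_n\sqrt{n/2}$, so that $\pi_{\hat B}\le en^{-4}$ by (4.5). For the dyadic test, the same bound holds for the box with $\Delta_B\ge4\epsilon_n$. For large $n$ this is below the threshold in (3.2), which is at least $\alpha\omega_B\ge n^{-2}$. ■

**Proof of Theorem 3.2:** Part 1 follows from Theorem 3.1. For the dyadic test use $\prod_B(1-\alpha)^{\omega_B}=1-\alpha$, and for the split test condition on the first half of the sample.

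For part 2, suppose first that $D_B>0$ for some box in $[0,1]^d$ and some $c_B$. The quantity $\Delta_B$ is continuous in $(b,A,c_B)$ where $P(B)>0$. We may therefore shrink $B$ slightly and then approximate it by members of $\mathcal D_n$. This gives $\liminf_n\max_{\mathcal D_n}\Delta_B>0$, and Lemma 4.4 applies. It remains to show that $f$ has a log-concave version if $D_B\le0$ for all $B$ and $c_B$.

Fix a box with $P(B)>0$ and write $g=g_B$. Let $a<b$ be Lebesgue points at which $g$ is positive. Let $q$ be the log-affine function with the same integral and first moment as $g$ on $(a,b)$. The set $\{x\in B:a<t_B(x)<b\}$ is again a box, so that for all $c\in(a,b)$,
$$\int_a^b(c-t)_+(g-q)\,dt=\int_a^b(t-c)_+(g-q)\,dt\le0 .$$
Divide by $(c-a)^2$ and let $c\downarrow a$ to obtain $g(a)\le q(a)$. Similarly $g(b)\le q(b)$. Hence $\int_a^bg=\int_a^bq\ge\int_a^b\ell_{ab}$, for the first family in Lemma 4.2. Thus every $g_B$ has a log-concave version. By (F2), the probability of the slab $\{x\in B:|t_B(x)-t|<\eta\}$ is then log-concave in $t$.

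Let $E$ be the set of Lebesgue points of $f$ in $(0,1)^d$, and suppose that $x$, $y$ and $z=\lambda x+(1-\lambda)y$ belong to $E$. Apply the last statement to thin rectangular boxes around the segment from $x$ to $y$, with slabs that are cubes centered at $x$, $y$ and $z$. As the cubes shrink, we obtain $f(z)\ge f(x)^\lambda f(y)^{1-\lambda}$.

For compact $K_1,K_2$, apply (F2) with $f_i=f1_{K_i\cap E}$ and $h=f1_{\lambda K_1+(1-\lambda)K_2}$, where $h$ is redefined as $\infty$ on the null set $(0,1)^d\setminus E$. This gives the inequality in (F3), so that $f$ has a log-concave version. ■

**Lemma 4.5** *There is a universal constant $c_0>0$ with the following property. If $c_B=1/2$, and $g_B$ satisfies $|(\log g_B)'|\le1$ and $(\log g_B)''\ge\kappa>0$ on $(0,1)$, then $D_B\ge c_0\kappa$.*

**Proof:** Write $g=g_B$, $q=q_{\mu_B}$ and $r=\log(g/q)$. The function $g-q$ is orthogonal to all affine functions and is not identically zero, so it changes sign at least twice. Since $r''\ge\kappa$, the function $r$ has exactly two zeros $t_1<t_2$, and
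$$\frac{r(t)}{(t-t_1)(t-t_2)}\ge\frac\kappa2 .$$
By Rolle's theorem $|(\log q)'|\le1$. Both densities are therefore at least $1/e$, and $|g-q|\ge|r|/e$.

Let $\ell$ be the affine function that interpolates $\psi_B$ at $t_1$ and $t_2$. By convexity $(\psi_B-\ell)(g-q)\ge0$, so that
$$D_B=\int_0^1(\psi_B-\ell)(g-q)\ge\frac{\kappa}{2e}\int_0^1|\psi_B(t)-\ell(t)|\,|(t-t_1)(t-t_2)|\,dt .$$
The last integral is a positive continuous function of $(t_1,t_2)\in[0,1]^2$ and of the two coefficients of $\ell$, which lie in $[-1,1]$. By compactness it is bounded away from zero. ■

**Proof of Theorem 3.3:** Put $\delta=((\log n)/n)^{1/(2\beta+d)}$. Let $f=e^u\in\mathcal A_n(C)$, and choose a point $x_0$ and a unit vector $v$ with $v^\top\nabla^2u(x_0)v\ge C\delta^{\beta-2}$.

For large $n$, the family $\mathcal D_n$ contains a box with $c_B=1/2$ that lies within distance $K_d\delta$ of $x_0$ and has $A=\delta O+\mathcal O(1/n)$. Here $O$ is an orthogonal matrix with first column $v$, and $K_d$ depends only on $d$. For the dyadic test, take an interval with length in $(\delta/2,\delta]$ whose closure contains $x_0$. In both cases the volume is at least $\delta^d/2$. Since $f\ge e^{-R\sqrt d}$, we have $P(B)\ge e^{-R\sqrt d}\delta^d/2$.

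Let $a$ be the first column of $A$. If $C$ is large in terms of $R$ and $d$, the Hölder condition gives $a^\top\nabla^2u\,a\ge C\delta^\beta/8$ on $B$, for all large $n$. Let $E_t$ denote expectation given that $X_1\in B$ has height $t$. Differentiation under the integral sign gives
$$(\log g_B)'(t)=E_t(a^\top\nabla u),\qquad(\log g_B)''(t)=E_t(a^\top\nabla^2u\,a)+\operatorname{var}_t(a^\top\nabla u).$$
So Lemma 4.5 applies with $\kappa=C\delta^\beta/8$, and
$$\Delta_B\ge c_1C\delta^{\beta+d/2}=c_1C\sqrt{(\log n)/n},$$
where $c_1>0$ depends only on $R$ and $d$. Part 1 now follows from Lemma 4.4.

For part 2, let $\eta$ be a smooth function with compact support in $(-1/2,1/2)^d$, such that $\int\eta=0$ and $\eta(x)=x_1^2$ near the origin. Let $z_1,\dots,z_M$ be the centers of $M=\lfloor1/\delta\rfloor^d$ disjoint open cubes of side $\delta$ in $[0,1]^d$. For $\theta>0$ define the densities
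$$f_j(x)=1+\theta\delta^\beta\eta\big((x-z_j)/\delta\big).$$
The derivatives of $\log f_j$ of order $i=1,2,3$ are bounded by a constant times $\theta\delta^{\beta-i}$. The Hessian at $z_j$ has the eigenvalue $2\theta\delta^{\beta-2}$. Hence $f_j\in\mathcal A_n(2\theta)$ if $\theta$ is small.

Let $\Lambda_j=\prod_if_j(X_i)$. Under the uniform distribution $E\Lambda_j=1$, and $E\Lambda_j\Lambda_l=1$ for $j\ne l$. Therefore
$$\operatorname{var}\Big(\frac1M\sum_j\Lambda_j\Big)\le\frac1M\big(1+\theta^2\|\eta\|_2^2\,\delta^{2\beta+d}\big)^n\le\frac{n^{\theta^2\|\eta\|_2^2}}M,$$
which tends to zero for small $\theta$. By the Cauchy-Schwarz inequality, a test that has level $\alpha$ at the uniform distribution has average power at most $\alpha+o(1)$ over $f_1,\dots,f_M$. This proves part 2 with $C_2=2\theta$. ■
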